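\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\vct}[1]{\boldsymbol{#1}}
\newcommand{\one}{\vct{1}}
\newcommand{\mult}{\mathtt{m}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{ColSpan}
\DeclareMathOperator{\row}{RowSpan}
\DeclareMathOperator{\nul}{null}

\title{Rank Reduction in Bimatrix Games:\\
A Short Proof and a Corrected Rank Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bimatrix game with payoff matrices $A$ and $B$ has rank $\rank(A+B)$. Heyman and Gupta gave an algorithm that turns a game into a strategically equivalent one whose rank is least among all of its positive affine transformations. Their proof rests on the Wedderburn rank reduction formula and a canonical form for matrix pencils. We give a short, self-contained proof, for the same algorithm and every real bimatrix game, from the rank--nullity theorem. Their theorem also contains a formula for the rank of the output. We show that this formula, as printed, fails for a $2\times2$ game, and we prove a corrected formula that holds for all games.
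\end{abstract}

\section{Introduction}\label{sec:intro}

The rank of a bimatrix game, introduced by \citet{KT}, measures how far the game is from being zero-sum. A Nash equilibrium can be found in polynomial time when the rank is at most one \citep{Adsul}, whereas the problem is PPAD-hard for rank three \citep{Mehta}. The rank is not determined by the players' preferences, however. It can change under a positive affine transformation, which rescales each player's payoff and adds to it a term depending only on the opponent's action. It is therefore natural to look for the transformation that gives the least rank.

\citet{HG} solve this problem with a five-step algorithm. Their main theorem (Theorem~3, in their Subsection~4.3) makes three assertions: the output is strategically equivalent to the input, it has least rank among the positive affine transformations of the input, and this rank is given by an explicit formula.

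In this paper we give a simpler proof. The first two assertions are proved exactly as stated. The third is false as printed: in Example~\ref{ex:counter} it predicts rank $0$ or $-1$ for an output of rank $1$. We correct the term responsible and prove the resulting formula for all games, which also determines exactly when the printed one holds.

The simplification comes from one observation. The basic reduction step of the algorithm is defined by five cases, but it follows a single rule: \emph{project on the left if that lowers the rank, then project on the right if that lowers the rank.} After the first half of this rule, the row space is the same as if the columns had been centered to have mean zero. The final rank depends only on that row space, so one dimension count covers all five cases.

\subsection{Prior Work}

The notion of strategic equivalence used here is due to \citet{MV}, who studied the games equivalent to zero-sum games. Fast tests for being a positive affine transformation of a game of rank zero or rank one were proposed by \citet{HG0} and \citet{H1}, respectively. Both subtract a fixed row from all rows and then a fixed column from all columns. These operations are the two projections in our proof.

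The closest work is \citet{HG}, which contains the only earlier proof of the theorem that we know of. The algorithm is theirs, and so is the idea of proving optimality by comparison with the doubly centered payoff matrices. They analyze the reduction step through the formula of \citet{Wed} (their Theorem~1), a description of the row space after a Wedderburn step (Proposition~3), a case-by-case argument (Lemma~3), and a separate comparison with centering (Lemma~5). Our Lemma~\ref{lem:psi} replaces this whole chain. They treat the scaling factor through the canonical form of \citet{TW} (their Lemmas~6--8 and Theorem~2). We avoid it by using the standard description of geometric multiplicity as a drop in rank, and we locate the drops with a single minor. The latter device is classical; see \citet{HMP} for related numerical methods.

For a fixed scaling factor, the least rank is a special case of the least rank of a matrix expression $A-BX-YC$, determined by \citet{Tian}; see also the rank identity for bordered matrices of \citet[Theorem~19]{MS}. Those results do not address the five-case step, and we do not use them.

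\subsection{Notation}

Vectors are columns and are set in bold. We write $\one_k$ for the all-ones vector in $\R^k$ and $\vct e_i$ for a standard basis vector. For a real matrix $D=(d_{ij})$, the column space and null space are $\col(D)$ and $\nul(D)$, and the row space is $\row(D)=\col(D^\T)=\nul(D)^\perp$. The bracket $[S]$ equals $1$ if the statement $S$ is true and $0$ otherwise. The zeroth power of a square matrix is the identity.

\subsection{Outline of the Paper}

Sections~\ref{sec:prelim} and~\ref{sec:problem} set up the problem, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:numerical} gives the counterexample to the printed formula and counts operations. Section~\ref{sec:conclusion} concludes. The appendix checks that our multiplicities are those of Heyman and Gupta.

\section{Preliminaries}\label{sec:prelim}

A bimatrix game is a pair $(A,B)$ of real $m\times n$ matrices. If the players use probability vectors $\vct p\in\R^m$ and $\vct q\in\R^n$, their payoffs are $\vct p^\T A\vct q$ and $\vct p^\T B\vct q$. The rank of the game is $\rank(A+B)$.

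The centering matrix $M_k=I_k-\frac1k\one_k\one_k^\T$ is symmetric and has null space $\R\one_k$. For $D\in\R^{m\times n}$, put $D^\dagger=M_mDM_n$. The map $D\mapsto D^\dagger$ is linear, does not increase rank, and satisfies
\begin{equation}\label{eq:shift}
(D+\one_m\vct u^\T+\vct v\one_n^\T)^\dagger=D^\dagger
\qquad\text{for all }\vct u\in\R^n,\ \vct v\in\R^m.
\end{equation}

\begin{fact}\label{fact:rn}
Let $D\in\R^{m\times n}$, and let $P,Q$ be square matrices with $\nul(P)=\R\one_m$ and $\nul(Q^\T)=\R\one_n$. Then
\begin{align*}
\rank(PD)&=\rank(D)-[\one_m\in\col(D)],\\
\rank(DQ)&=\rank(D)-[\one_n\in\row(D)].
\end{align*}
\end{fact}

\begin{proof}
Apply the rank--nullity theorem to $P$ restricted to $\col(D)$, and to $Q^\T$ restricted to $\row(D)$.
\end{proof}

\section{Strategic Equivalence and Problem Formulation}\label{sec:problem}

\begin{definition}[\citealp{MV}]
Two $m\times n$ games are \emph{strategically equivalent} if, against every mixed strategy of the opponent, each player orders his or her own mixed strategies in the same way in both games.
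\end{definition}

\begin{definition}
A \emph{positive affine transformation} (PAT) of $(\tilde A,\tilde B)$ is a game
\begin{equation}\label{eq:pat}
(A,B)=\bigl(\alpha_1\tilde A+\one_m\vct u^\T,\ \alpha_2\tilde B+\vct v\one_n^\T\bigr)
\end{equation}
with $\alpha_1,\alpha_2>0$, $\vct u\in\R^n$ and $\vct v\in\R^m$. The set of these games is denoted by $\Upsilon(\tilde A,\tilde B)$.
\end{definition}

For probability vectors $\vct p,\vct p'$ we have $(\vct p-\vct p')^\T\one_m=0$, so \eqref{eq:pat} gives $(\vct p-\vct p')^\T A\vct q=\alpha_1(\vct p-\vct p')^\T\tilde A\vct q$. The same computation applies to the second player. Hence a PAT is strategically equivalent to the original game, and in particular has the same Nash equilibria. Given $(\tilde A,\tilde B)$, the problem posed by \citet{HG} is to
\begin{equation}\label{eq:problem}
\text{minimize }\rank(A+B)\quad\text{over }(A,B)\in\Upsilon(\tilde A,\tilde B).
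\end{equation}

\section{Main Result}\label{sec:main}

We treat the additive terms of a PAT first and the scaling second. We then state the algorithm and prove the theorem.

\subsection{Rank Reduction via Two Projections}

Heyman and Gupta associate to $D\in\R^{m\times n}$ the triple $\Psi(D)=(\vct u,\vct v,l)$ in the following table. The row index $i$ and the column index $j$ may be chosen freely.
\begin{center}
\begin{tabular}{lccccc}
\toprule
Case & $\one_m\in\col(D)$ & $\one_n\in\row(D)$ & $\vct u$ & $\vct v$ & $l$\\
\midrule
1    & no  & no  & $\vct 0$       & $\vct 0$                 & $0$\\
2    & yes & no  & $D^\T\vct e_i$ & $\vct 0$                 & $1$\\
3    & no  & yes & $\vct 0$       & $D\vct e_j$              & $1$\\
4(a) & yes & yes & $D^\T\vct e_i$ & $\vct 0$                 & $1$\\
4(b) & yes & yes & $D^\T\vct e_i$ & $D\vct e_j-d_{ij}\one_m$ & $2$\\
\bottomrule
\end{tabular}
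\end{center}
Of the last two cases, 4(b) applies if some $\vct x$ satisfies $D\vct x=\one_m$ and $\one_n^\T\vct x=0$, and 4(a) applies otherwise. The entry $l$ does not depend on $i$ or $j$, and we denote it by $l(D)$.

\begin{lemma}\label{lem:psi}
If $\Psi(D)=(\vct u,\vct v,l)$, then
\[
\rank(D-\one_m\vct u^\T-\vct v\one_n^\T)=\rank(D^\dagger)=\rank(D)-l.
\]
\end{lemma}

\begin{proof}
The projections $P=I_m-\one_m\vct e_i^\T$ and $Q=I_n-\vct e_j\one_n^\T$ satisfy the hypotheses of Fact~\ref{fact:rn}, as do $M_m$ and $M_n$. Put
\[
a=[\one_m\in\col(D)],\qquad E=P^aD,\qquad b=[\one_n\in\row(E)].
\]
Then
\begin{equation}\label{eq:null}
\nul(E)=\{\vct x: D\vct x\in\R\one_m\}=\nul(M_mD),
\end{equation}
where for $a=0$ we use that $D\vct x\in\R\one_m$ forces $D\vct x=\vct 0$. Thus $E$ and $M_mD$ have the same row space. By Fact~\ref{fact:rn}, its dimension is $\rank(D)-a$, and
\[
\rank(EQ^b)=\rank(D)-a-b=\rank(M_mDM_n).
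\]

Since $EQ^b=D-\one_m(aD^\T\vct e_i)^\T-(bE\vct e_j)\one_n^\T$, it remains to read the table as
\[
\Psi(D)=(aD^\T\vct e_i,\ bE\vct e_j,\ a+b).
\]
If $a=0$, then $E=D$, and this is Cases 1 and 3. If $a=1$, then $E\vct e_j=D\vct e_j-d_{ij}\one_m$, and by \eqref{eq:null} the space $\nul(E)$ is spanned by $\nul(D)$ and any one solution of $D\vct x=\one_m$. So $b=1$, which means $\one_n\perp\nul(E)$, holds in Case 4(b) and fails in Cases 2 and 4(a).
\end{proof}

\subsection{Matrix Pencils}

\begin{definition}\label{def:mult}
Let $X,Y\in\R^{m\times n}$ and $\rho=\max_{\lambda\in\R}\rank(X+\lambda Y)$. The \emph{geometric multiplicity} of $\lambda\in\R$ in the pencil $X+\lambda Y$ is
\[
\mult(\lambda)=\rho-\rank(X+\lambda Y),
\]
and $\lambda$ is an \emph{eigenvalue} if $\mult(\lambda)>0$. We let $\gamma^*(X,Y)$ be any positive eigenvalue whose multiplicity is largest among the positive eigenvalues, or $1$ if there is no positive eigenvalue.
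\end{definition}

In either case, $\gamma^*(X,Y)$ minimizes $\rank(X+\lambda Y)$ over $\lambda>0$. Heyman and Gupta introduce the same number $\mult(\lambda)$ as a count of Jordan blocks; see Appendix~\ref{app:mult}. The next lemma is not needed for the theorem. It shows that $\gamma^*$ can also be \emph{found} without a canonical form.

\begin{lemma}\label{lem:minor}
Let $k=\min\{m,n\}$. Then $\rank(X+\mu Y)=\rho$ for some $\mu\in\{1,\dots,k+1\}$. If $f(\lambda)$ is a $\rho\times\rho$ minor of $X+\lambda Y$ with $f(\mu)\ne0$, then every eigenvalue is among the at most $\rho$ roots of $f$. (For $\rho=0$, take $f=1$.)
\end{lemma}

\begin{proof}
Every $\rho\times\rho$ minor is a polynomial of degree at most $\rho\le k$ that vanishes at all eigenvalues. By the definition of $\rho$, one such minor is not the zero polynomial, and it cannot vanish at $k+1$ points.
\end{proof}

\subsection{The Algorithm and the Main Result}

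On input $(\tilde A,\tilde B)$, the algorithm of \citet{HG} runs as follows.
\begin{enumerate}
\item Take the vectors $\vct u_A,\vct v_A$ from $\Psi(\tilde A)$ and $\vct u_B,\vct v_B$ from $\Psi(\tilde B)$.
\item Form $\tilde A^\dagger$ and $\tilde B^\dagger$.
\item Put $\gamma^*=\gamma^*(\tilde A^\dagger,\tilde B^\dagger)$, $\hat{\vct u}=\vct u_A+\gamma^*\vct u_B$, $\hat{\vct v}=\vct v_A+\gamma^*\vct v_B$ and $\hat l=[\hat{\vct u}\ne\vct 0]+[\hat{\vct v}\ne\vct 0]$.
\item Put $\check C=\tilde A+\gamma^*\tilde B-\one_m\hat{\vct u}^\T-\hat{\vct v}\one_n^\T$ and $(\check{\vct u},\check{\vct v},\check l)=\Psi(\check C)$.
\item Return $\hat A=\tilde A-\one_m(\hat{\vct u}+\check{\vct u})^\T$ and $\hat B=\gamma^*\tilde B-(\hat{\vct v}+\check{\vct v})\one_n^\T$.
\end{enumerate}
The rank formula printed in their theorem is
\begin{equation}\label{eq:printed}
\rank(\hat A+\hat B)=\rank(\tilde A+\tilde B)+\mult(1)-\mult(\gamma^*)-\hat l-\check l.
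\end{equation}
Their statement does not name the pencil to which the multiplicities refer, so we cover both readings. From now on, $\mult$ refers to the centered pencil $\tilde A^\dagger+\lambda\tilde B^\dagger$, and $\tilde\mult$ to the original pencil $\tilde A+\lambda\tilde B$.

\begin{theorem}\label{thm:main}
For every real $m\times n$ game $(\tilde A,\tilde B)$, and for all choices left open in the algorithm, the output $(\hat A,\hat B)$ is strategically equivalent to $(\tilde A,\tilde B)$ and solves \eqref{eq:problem}. Moreover,
\begin{align}
\rank(\hat A+\hat B)
&=\rank(\tilde A+\tilde B)+\mult(1)-\mult(\gamma^*)-l(\tilde A+\tilde B)\label{eq:rank1}\\
&=\rank(\tilde A+\tilde B)+\tilde\mult(1)-\tilde\mult(\gamma^*)-l(\tilde A+\gamma^*\tilde B).\label{eq:rank2}
\end{align}
\end{theorem}

\begin{proof}
Since $\gamma^*>0$, the output is a PAT of the input, and hence strategically equivalent to it. Write $C_\lambda=\tilde A+\lambda\tilde B$, so that $C_\lambda^\dagger=\tilde A^\dagger+\lambda\tilde B^\dagger$. As $\hat A+\hat B=\check C-\one_m\check{\vct u}^\T-\check{\vct v}\one_n^\T$, Lemma~\ref{lem:psi} and \eqref{eq:shift} give
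\[
\rank(\hat A+\hat B)=\rank(\check C^\dagger)=\rank(C_{\gamma^*}^\dagger).
\]
For any PAT $(A,B)$ as in \eqref{eq:pat}, equation \eqref{eq:shift} and the choice of $\gamma^*$ give
\[
\rank(A+B)\ge\rank\bigl((A+B)^\dagger\bigr)=\rank(C_{\alpha_2/\alpha_1}^\dagger)\ge\rank(C_{\gamma^*}^\dagger).
\]
So the output solves \eqref{eq:problem}. Finally, Definition~\ref{def:mult} gives
\begin{align*}
\rank(C_{\gamma^*}^\dagger)&=\rank(C_1^\dagger)+\mult(1)-\mult(\gamma^*),\\
\rank(C_{\gamma^*})&=\rank(C_1)+\tilde\mult(1)-\tilde\mult(\gamma^*),
\end{align*}
and Lemma~\ref{lem:psi} gives $\rank(C_\lambda^\dagger)=\rank(C_\lambda)-l(C_\lambda)$. Taking $\lambda=1$ turns the first line into \eqref{eq:rank1}, and taking $\lambda=\gamma^*$ turns the second into \eqref{eq:rank2}.
\end{proof}

\begin{remark}\label{rem:printed}
It follows that \eqref{eq:printed} holds if and only if $\hat l+\check l=l(\tilde A+\tilde B)$. If it is read with $\tilde\mult$, it holds if and only if $\hat l+\check l=l(\tilde A+\gamma^*\tilde B)$. The trouble is that $\hat l$ counts the nonzero terms subtracted in Step~4, and subtracting a nonzero term need not lower the rank. Suppose $\hat l$ is redefined as the actual difference $\rank(\tilde A+\gamma^*\tilde B)-\rank(\check C)$. Then \eqref{eq:printed}, read with $\tilde\mult$, holds verbatim for all games, because $\rank(\hat A+\hat B)=\rank(\check C)-\check l$ by Lemma~\ref{lem:psi}. This change does not affect the output of the algorithm.
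\end{remark}

\section{A Numerical Example and Algorithmic Implications}\label{sec:numerical}

\subsection{Numerical Example}

The following game shows that \eqref{eq:printed} needs correcting under either reading and under every choice of indices.

\begin{example}\label{ex:counter}
Consider the rank-one game
\[
\tilde A=\begin{bmatrix}2&0\\0&-1\end{bmatrix},\qquad
\tilde B=\begin{bmatrix}0&0\\0&1\end{bmatrix}.
\]
Here $\tilde A^\dagger=\tilde B^\dagger=\frac12M_2$, so the centered pencil has rank $1$ for all $\lambda>0$. Hence $\gamma^*=1$, the multiplicity terms cancel for either pencil, and the output has rank $1$. This agrees with \eqref{eq:rank1} and \eqref{eq:rank2}, since $l(\tilde A+\tilde B)=0$.

The matrix $\tilde B$ falls under Case~1. The matrix $\tilde A$ is invertible and $\tilde A^{-1}\one_2=(\frac12,-1)^\T$ has nonzero sum, so $\tilde A$ falls under Case~4(a). Thus $\hat{\vct u}^\T$ is a row of $\tilde A$, $\hat{\vct v}=\vct 0$ and $\hat l=1$. The two choices of row give
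\[
\check C=\begin{bmatrix}0&0\\-2&0\end{bmatrix},\quad\check l=0,
\qquad\text{or}\qquad
\check C=\begin{bmatrix}2&1\\0&1\end{bmatrix},\quad\check l=1.
\]
The right-hand side of \eqref{eq:printed} is therefore $0$ or $-1$, while the left-hand side is $1$.
\end{example}

\subsection{Algorithmic Implications}

Assume $m\le n$, exchanging the players if necessary, and apply Lemma~\ref{lem:minor} to $X=\tilde A^\dagger$ and $Y=\tilde B^\dagger$. With $m+1$ Gaussian eliminations we find $\rho$, $\mu$ and a nonsingular $\rho\times\rho$ submatrix $S$ of $X+\mu Y$. Let $T$ be the corresponding submatrix of $Y$. The roots of $f(\lambda)=\det(S+(\lambda-\mu)T)$ are the numbers $\mu-1/\theta$, where $\theta$ runs over the nonzero eigenvalues of the matrix $S^{-1}T$. At most $m$ further eliminations, one for each positive root, determine $\gamma^*$. The other steps need a bounded number of eliminations and matrix products.

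The total is $O(n^4)$ arithmetic operations and one ordinary eigenvalue problem, as in \citet{HG}. This count assumes exact real arithmetic and exact eigenvalues; it says nothing about bit complexity or numerical stability.

\section{Conclusion}\label{sec:conclusion}

The algorithm of Heyman and Gupta reaches the least rank among all PATs for two reasons: no additive term can bring the rank of a matrix below that of its doubly centered version, and one application of $\Psi$ attains this bound. The second statement follows from the equality of null spaces \eqref{eq:null} and the rank--nullity theorem. The same count gives the correct formula for the rank of the output.

\appendix

\section{Agreement of the Two Definitions of Multiplicity}\label{app:mult}

This appendix only translates between definitions; no proof above depends on it. \citet[Definition~7]{HG} define multiplicity through the reduction of \citet{TW}. Each round of that reduction multiplies the current pencil on both sides by constant nonsingular matrices and brings it, apart from zero rows and columns, to one of the forms
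\[
\begin{bmatrix}F+\lambda I&0\\0&I_q\end{bmatrix},
\qquad
\begin{bmatrix}
C_{11}+\lambda D_{11}&\lambda D_{12}&0&0\\
\lambda D_{21}&\lambda D_{22}&I_t&0\\
0&I_s&0&0\\
0&0&0&I_q
\end{bmatrix}.
\]
At the first form the reduction stops. The multiplicity of $\lambda$ is then the number of Jordan blocks belonging to the eigenvalue $\lambda$ of the pencil $F+\lambda I$, that is, $\dim\nul(F+\lambda I)$. At the second form it continues with $C_{11}+\lambda D_{11}$. If this block is empty, it stops and all multiplicities are zero; we then take $F$ to be empty.

In the second form, the blocks $I_t$ and $I_s$ clear the remaining entries of the second block row and the second block column. Its rank is therefore $\rank(C_{11}+\lambda D_{11})+s+t+q$ for every $\lambda$. Summing over the rounds gives
\[
\rank(X+\lambda Y)=c-\dim\nul(F+\lambda I)
\]
with $c$ independent of $\lambda$. The last term vanishes for all but finitely many $\lambda$, so $c=\rho$. Hence $\dim\nul(F+\lambda I)$ is the number $\mult(\lambda)$ of Definition~\ref{def:mult}, and the two definitions allow the same values of $\gamma^*$.

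\end{document}
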